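# A reverse greedy pivot order for higher-order correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Hypergraph correlation clustering asks for a partition of the nodes that minimizes the total weight of split positive hyperedges and unsplit negative hyperedges. Fukunaga (2019) proved by region growing that a linear programming relaxation can be rounded deterministically within a factor of $4k\ln(n+1)$, where $n$ is the number of nodes and $k$ is the largest size of a negative hyperedge. We give a simpler proof of this guarantee through a different rounding rule. The pivots are ordered backwards, by repeatedly deleting the least loaded node, and they all use the same radius. The analysis consists of the pigeonhole principle and one average over the radius. The algorithm is deterministic, runs in polynomial time, allows arbitrary hyperedges and nonnegative weights, and achieves the smaller factor $(2k-1)H_n$, where $H_n$ is the $n$th harmonic number. For complete $r$-partite hypergraphs with uniform weights and $r\ge2$, we also shorten Fukunaga's analysis and lower his factor from about $8r$ to $4r-2$.

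**Keywords** Correlation clustering · Hypergraphs · LP rounding · Reverse greedy algorithm

## 1 Introduction

### 1.1 Problem formulation

We study disagreement minimization on hypergraphs. The input is a hypergraph $G=(V,E)$ with $n$ nodes, a weight $w(e)\ge0$ for every hyperedge $e$, and a division of $E$ into a set $E_+$ of *positive* hyperedges and a set $E_-$ of *negative* hyperedges. Hyperedges are nonempty. We write $k$ for the largest size of a negative hyperedge, with $k=1$ if there is none. The sizes of positive hyperedges are unrestricted.

A *clustering* is a partition of $V$, and its parts are *clusters*. It *splits* a hyperedge if no cluster contains that hyperedge. A hyperedge *disagrees* with a clustering if it is

- positive and split, or
- negative and not split.

The *cost* of a clustering is the total weight of the disagreeing hyperedges, and the task is to minimize it.

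In the *coclustering setting*, $V$ is the disjoint union of $V_1,\dots,V_r$ with $r\ge2$, the hyperedges are all the sets with exactly one node in each $V_i$, and all weights equal one.

### 1.2 Motivation

The main theorem of Fukunaga (2019) gives a deterministic polynomial-time $4k\ln(n+1)$-approximation for the general problem, by rounding a linear programming (LP) relaxation. Its proof assigns a volume to every ball of the LP metric. The volume includes an artificial initial term and interpolates along the hyperedges that cross the boundary. A differential inequality then yields a ball whose boundary is small relative to its volume, and the initial terms are paid for at the end.

The shortest alternative that we know adapts the random partition of Calinescu et al. (2005), which draws a random order of the nodes and a random radius. For each hyperedge, one sorts the nodes by their distance to it and bounds the probability that the $i$th of them precedes all the nearer ones. This gives a guarantee in expectation. To recover Fukunaga's theorem, one must then derandomize the order.

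We observe that a suitable order can be written down directly, and that the one estimate needed from it holds by its definition. The probability calculation and the derandomization both disappear.

### 1.3 Contributions

Let $H_n=1+1/2+\dots+1/n$. For every instance, we round Fukunaga's relaxation deterministically, in polynomial time, to a clustering of cost at most $(2k-1)H_n$ times the LP value (Theorem 1). This factor is below $4k\ln(n+1)$ for all $n$ and $k$. The proof uses no volume function, no differential inequality and no random permutation.

For the coclustering setting, we obtain the factor $4r-2$ (Theorem 2), in place of Fukunaga's $2\sqrt{2(r-1)(2r-1)}+4r-3$. Here we keep his framework and his exchange of two nodes of $V_1$. Our change is to charge a disagreement to two hyperedges jointly, so that one inequality replaces three lemmas and a two-parameter optimization.

Fukunaga phrases each theorem for a particular rounding rule. We prove the same guarantees, with smaller factors, for rules of our own. In particular, his rule for general hypergraphs accepts any unclustered node as the next pivot, whereas ours prescribes the order and may use a pivot that is already clustered. Apart from the polynomial-time solvability of LPs, our proofs rely on no earlier result.

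### 1.4 Organization

Section 2 discusses earlier work and the origins of our ideas. Section 3 states the relaxation and a lemma shared by both algorithms. Section 4 proves the main theorem, Sect. 5 treats coclustering, and Sect. 6 concludes.

## 2 Related work

### 2.1 Correlation clustering

Bansal et al. (2004) introduced the problem for graphs. Charikar et al. (2005) and Demaine et al. (2006) obtained $O(\log n)$-approximations for arbitrary weights by region growing, the technique of Leighton and Rao (1999) and Garg et al. (1996). Fukunaga (2019) carried their argument over to hypergraphs.

Gleich et al. (2018) and Li et al. (2018) gave factors independent of $n$ for complete hypergraphs whose weights satisfy probability constraints. Veldt et al. (2020) approximated a parameterized hypergraph objective by reducing it to graphs. These results do not cover arbitrary weighted instances.

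### 2.2 Partitions of metric spaces

The work closest to Sect. 4 is that of Calinescu et al. (2005). The rule that sends a node to the first pivot within a common radius is theirs, and so is the harmonic bound. Their random order would give the factor of Theorem 1 in expectation. Their partition is also the basis of the tree embeddings of Fakcharoenphol et al. (2004), and Adriaens (2026) applied it to constrained correlation clustering.

What we add is the deterministic order, which we have not seen used for this purpose. It can be viewed as a greedy form of backwards analysis (Seidel 1993), or as the method of conditional expectations run from the last position to the first. Deleting centers one at a time, at a harmonic total loss, also occurs in the reverse greedy algorithm for $k$-median (Chrobak et al. 2006).

Other routes to a logarithmic bound use exponentially distributed radii or shifts (Bartal 1996; Miller et al. 2013). Anand (2026) recently used greedy carving orders for graph layout problems. His algorithms take heavy balls first and are analyzed through region-growing volumes.

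### 2.3 Coclustering

Summing a local inequality over all possible pivots goes back to Ailon et al. (2008). Choosing the pivot deterministically by comparison with the LP is due to van Zuylen and Williamson (2009). Section 5 uses both ideas, as Fukunaga (2019) does. For $r=2$, the factor 3 of Chawla et al. (2015) is better than ours.

## 3 Preliminaries

### 3.1 LP relaxation and notations

We use the relaxation of Fukunaga (2019). It has a variable $x_{uv}=x_{vu}\in[0,1]$ for every pair of nodes, with $x_{vv}=0$, and a variable $x_e\in[0,1]$ for every hyperedge. List the nodes of each negative hyperedge in any fixed order. The constraints are

$$x_{uv}\le x_e \qquad (e\in E_+,\ u,v\in e), \tag{1}$$

$$x_e\le\sum_{i=1}^{m-1}x_{u_iu_{i+1}} \qquad (e=\{u_1,\dots,u_m\}\in E_-), \tag{2}$$

$$x_{uz}\le x_{uv}+x_{vz} \qquad (u,v,z\in V). \tag{3}$$

Put $\ell(e)=x_e$ for positive $e$ and $\ell(e)=1-x_e$ for negative $e$. The *LP value* of a set of hyperedges is the sum of $w(e)\ell(e)$ over the set, and the relaxation minimizes the LP value of $E$.

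Given a clustering, set the variables of split pairs and split hyperedges to 1 and the others to 0. This solution is feasible, and its objective value is the cost of the clustering. Hence the LP optimum is at most the minimum cost.

Fix an optimal solution $x$. Let $L_+$ and $L_-$ be the LP values of $E_+$ and $E_-$, and let $L=L_++L_-$. We call $x_{uv}$ the *distance* between $u$ and $v$, and we write $d(v,e)=\min_{u\in e}x_{vu}$ for the distance from a node to a hyperedge.

### 3.2 Overview of our algorithms

In both algorithms, every cluster lies within distance

$$\rho=\frac1{2k-1}$$

of a node, called its *pivot*. By (3), any two nodes of a cluster are then at distance at most $2\rho$. The following lemma shows that the LP pays for the negative hyperedges inside such a cluster.

**Lemma 1** *If $e\in E_-$ and $x_{uv}\le2\rho$ for all $u,v\in e$, then $\ell(e)\ge\rho$.*

*Proof* By (2), $x_e\le2(k-1)\rho=1-\rho$. □

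It remains to choose the pivots so that little positive weight is split.

## 4 $(2k-1)H_n$-approximation for general hypergraphs

Algorithm 1 numbers the nodes from last to first, and then tries every radius.

> **Algorithm 1** Rounding with the reverse greedy order
>
> 1. Solve the LP, and set $A\leftarrow V$.
> 2. For $j=n,n-1,\dots,1$:
>    - assign every positive hyperedge to a node of $A$ nearest to it, breaking ties arbitrarily;
>    - let $v_j$ be a node of $A$ whose assigned hyperedges have the least LP value, and let $E_j$ be the set of these hyperedges;
>    - delete $v_j$ from $A$.
> 3. For $\xi\ge0$, define the clustering $\mathcal C(\xi)$ by sending each node $u$ to the first pivot among $v_1,\dots,v_n$ within distance $\xi$ of $u$. Nodes sent to the same pivot form a cluster.
> 4. Output the cheapest $\mathcal C(\xi)$ with $\xi\in\{x_{uv}:u,v\in V,\ x_{uv}\le\rho\}$.

Step 3 is well defined because $u$ is itself among the pivots. Lowering $\xi$ to the largest distance $x_{uv}\le\xi$ does not change $\mathcal C(\xi)$. Thus Step 4 minimizes the cost over all $\xi\in[0,\rho]$ while examining at most $n^2$ radii.

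All positive hyperedges are assigned afresh in every round of Step 2, so the sets $E_j$ may overlap. In round $j$ we have $A=\{v_1,\dots,v_j\}$, and these $j$ nodes share the LP value $L_+$. By the pigeonhole principle,

$$\sum_{e\in E_j}w(e)x_e\le\frac{L_+}{j}. \tag{4}$$

**Lemma 2** *If $\mathcal C(\xi)$ splits a positive hyperedge $e$, then there is an index $j$ such that $e\in E_j$ and $d(v_j,e)\le\xi<d(v_j,e)+x_e$.*

*Proof* Let $j$ be the first index with $d(v_j,e)\le\xi$. It exists because the nodes of $e$ are among the pivots. Every earlier pivot is at distance more than $\xi$ from $e$. So $v_j$ is the unique node of $\{v_1,\dots,v_j\}$ nearest to $e$, which gives $e\in E_j$.

No node of $e$ is sent to an earlier pivot, and by (1) and (3) every node of $e$ is within distance $d(v_j,e)+x_e$ of $v_j$. If this number were at most $\xi$, all of $e$ would be sent to $v_j$, and $e$ would not be split. □

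**Theorem 1** *For every hypergraph with nonnegative weights, Algorithm 1 deterministically computes, in polynomial time, a clustering of cost at most $(2k-1)H_nL$. In particular, it is a $4k\ln(n+1)$-approximation algorithm.*

*Proof* We average the cost of $\mathcal C(\xi)$ over $\xi\in[0,\rho]$. By Lemma 1, the negative hyperedges cost at most $L_-/\rho$ for every such $\xi$. In Lemma 2, a pair $(j,e)$ with $e\in E_j$ accounts for an interval of radii of length $x_e$. Hence, by (4), the average cost of the positive hyperedges is at most

$$\frac1\rho\sum_{j=1}^n\sum_{e\in E_j}w(e)x_e\le\frac1\rho\sum_{j=1}^n\frac{L_+}{j}=\frac{H_nL_+}{\rho}.$$

The best radius does at least as well as the average, so the output costs at most $(H_nL_++L_-)/\rho\le(2k-1)H_nL$.

For the last claim, summing $1/j\le2/(j+1)\le2\ln((j+1)/j)$ over $j$ gives $H_n\le2\ln(n+1)$. □

## 5 $(4r-2)$-approximation for the coclustering setting

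In this section, the hypergraph is complete $r$-partite with $r\ge2$ and has unit weights. No hyperedge has more than $r$ nodes, so Lemma 1 holds with $\rho=1/(2r-1)$. We use this value throughout the section.

Let $U$ be the set of nodes not yet clustered, and let $E[U]$ be the set of hyperedges contained in $U$. For $v\in U\cap V_1$, put $B_v=\{u\in U:x_{uv}\le\rho\}$. For $e\in E[U]$, define two quantities:

- $a_v(e)=1$ if $B_v$ meets $e$ and making $B_v$ a cluster causes $e$ to disagree, and $a_v(e)=0$ otherwise;
- $\ell_v(e)=\ell(e)$ if $B_v$ meets $e$, and $\ell_v(e)=0$ otherwise.

> **Algorithm 2** Rounding for the coclustering setting
>
> 1. Solve the LP, and set $U\leftarrow V$.
> 2. While $U\cap V_1\ne\emptyset$, choose $v\in U\cap V_1$ minimizing $\sum_{e\in E[U]}\bigl(\rho\,a_v(e)-2\ell_v(e)\bigr)$, make $B_v$ a cluster, and delete $B_v$ from $U$.
> 3. Make each remaining node a singleton cluster.

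Given $v\in U\cap V_1$ and $e\in E[U]$, let $u$ be the node of $e$ in $V_1$, and put $e'=(e\setminus\{u\})\cup\{v\}$. Since the hypergraph is complete, $e'\in E[U]$. The map $(v,e)\mapsto(u,e')$ is its own inverse, so it permutes $(U\cap V_1)\times E[U]$.

**Lemma 3** *With this notation, $\rho\,a_v(e)\le\ell_v(e)+\ell_u(e')$.*

*Proof* We may assume that $a_v(e)=1$, and then $\ell_v(e)=\ell(e)$. If $e$ is negative, then $e\subseteq B_v$, and $\ell(e)\ge\rho$ by Lemma 1. So suppose that $e$ is positive. We are done if $x_e\ge\rho$, so suppose also that $x_e<\rho$.

Pick $z\in e\setminus\{u\}$. By (1), $z\in B_u\cap e'$, and hence $\ell_u(e')=\ell(e')$.

If $e'$ is positive, pick $t\in e\setminus B_v$. By (1) and (3),

$$\ell(e)+\ell(e')\ge x_{tz}+x_{zv}\ge x_{tv}>\rho.$$

If $e'$ is negative, note that the nodes of $e$ are within distance $\rho$ of each other, and that one of them is within distance $\rho$ of $v$. So all distances in $e'\subseteq e\cup\{v\}$ are at most $2\rho$, and $\ell(e')\ge\rho$ by Lemma 1. □

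**Theorem 2** *For complete $r$-partite hypergraphs with unit weights and $r\ge2$, Algorithm 2 deterministically computes, in polynomial time, a clustering of cost at most $(4r-2)L$.*

*Proof* Fix an iteration, and sum Lemma 3 over all pairs $(v,e)$. Since $(v,e)\mapsto(u,e')$ permutes the pairs, we get $\rho\sum_{v,e}a_v(e)\le2\sum_{v,e}\ell_v(e)$. The chosen pivot $v$ therefore satisfies

$$\sum_{e\in E[U]}a_v(e)\le\frac2\rho\sum_{e\in E[U]}\ell_v(e). \tag{5}$$

Each iteration removes its pivot from $U$, so there are at most $n$ iterations. Every hyperedge has a node in $V_1$, so it leaves $E[U]$ in exactly one of them. It disagrees with the output if and only if $a_v(e)=1$ in that iteration. Summing (5) over the iterations thus bounds the cost by $2L/\rho=(4r-2)L$. □

## 6 Conclusion

We proved the $O(k\log n)$ guarantee for weighted hypergraph correlation clustering by ordering the pivots backwards and averaging over a common radius. The bound on the positive hyperedges uses only that $x$ satisfies the triangle inequality and that $x_e$ bounds the distances within $e$. The same order may therefore be useful in other deterministic roundings of metric relaxations. For the coclustering setting, charging two hyperedges jointly gave the factor $4r-2$. We do not know the best factor attainable from this relaxation in that setting.

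## References

Adriaens F (2026) CKR partitions and lower bounds for constrained correlation clustering and variants. arXiv:2608.08291

Ailon N, Charikar M, Newman A (2008) Aggregating inconsistent information: ranking and clustering. J ACM 55(5):23

Anand A (2026) Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237

Bansal N, Blum A, Chawla S (2004) Correlation clustering. Mach Learn 56(1–3):89–113

Bartal Y (1996) Probabilistic approximation of metric spaces and its algorithmic applications. In: Proceedings of FOCS 1996, pp 184–193

Calinescu G, Karloff H, Rabani Y (2005) Approximation algorithms for the 0-extension problem. SIAM J Comput 34(2):358–372

Charikar M, Guruswami V, Wirth A (2005) Clustering with qualitative information. J Comput Syst Sci 71(3):360–383

Chawla S, Makarychev K, Schramm T, Yaroslavtsev G (2015) Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs. In: Proceedings of STOC 2015, pp 219–228

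Chrobak M, Kenyon C, Young NE (2006) The reverse greedy algorithm for the metric k-median problem. Inf Process Lett 97(2):68–72

Demaine ED, Emanuel D, Fiat A, Immorlica N (2006) Correlation clustering in general weighted graphs. Theor Comput Sci 361(2–3):172–187

Fakcharoenphol J, Rao S, Talwar K (2004) A tight bound on approximating arbitrary metrics by tree metrics. J Comput Syst Sci 69(3):485–497

Fukunaga T (2019) LP-based pivoting algorithm for higher-order correlation clustering. J Comb Optim 37:1312–1326

Garg N, Vazirani VV, Yannakakis M (1996) Approximate max-flow min-(multi)cut theorems and their applications. SIAM J Comput 25(2):235–251

Gleich DF, Veldt N, Wirth A (2018) Correlation clustering generalized. arXiv:1809.09493

Leighton T, Rao S (1999) Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J ACM 46(6):787–832

Li P, Puleo GJ, Milenkovic O (2018) Motif and hypergraph correlation clustering. arXiv:1811.02089

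Miller GL, Peng R, Xu SC (2013) Parallel graph decompositions using random shifts. In: Proceedings of SPAA 2013, pp 196–203

Seidel R (1993) Backwards analysis of randomized geometric algorithms. In: Pach J (ed) New trends in discrete and computational geometry. Springer, pp 37–67

van Zuylen A, Williamson DP (2009) Deterministic pivoting algorithms for constrained ranking and clustering problems. Math Oper Res 34(3):594–620

Veldt N, Wirth A, Gleich DF (2020) Parameterized correlation clustering in hypergraphs and bipartite graphs. arXiv:2002.09460
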